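# On Accuracy Limits of Distributed Filters with Reversible Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusion filter, the sensing agents correct their estimates and all agents then average with scalar weights. This manuscript determines how accurate such filters can be. The weights are fixed and reversible (for example, symmetric), and errors are averaged with their Perron vector. The corrections may be dynamic, time-varying, or nonlinear. For a plant of unit spectral radius, an explicit matrix function of the network gives the order of the optimal error, provided that the weights have no eigenvalue near $-1$ and that there is one sensor or the sensors pool their data. The lower bound needs neither proviso. It shows that the error is at least of the order of the average of $d^{4k-2}$, where $d$ is the distance to the nearest sensor and $k$ is the size of the largest Jordan block on the unit circle. Relaying a sensor's estimate costs only $d^{2k-1}$. For spectral radius $a>1$, the best possible exponential growth rate of the error with distance is found exactly. Near $a=1$ it is about $2.24\sqrt{a-1}$, against $2\log a$ for relaying.

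## I. Introduction

Sensor networks often have to track a state that only a few of their agents observe. The other agents depend on estimates passed on by their neighbours, and the simplest way to use these is to take a weighted average. It is therefore important to know how much accuracy averaging loses, and how much of the loss better gains can recover.

Consensus and diffusion Kalman filters go back to [2], [3]. Talebi, Werner, Gupta, and Huang [1] place them in one template and argue that the centralized detectability and stabilizability conditions suffice for stability. They also liken their Riccati iterates to the covariances of a Kalman filter that uses every observation that has had time to reach a node. The instability that static gains can tolerate is studied in [4], and stability with dynamic gains in [5]. Information-weighted fusion is bounded and convergent under collective observability [6], [7]. None of these results says how small the error can be made. Performance limits are known for LMS networks [8], for consensus with fixed leaders [9], and for spatially invariant feedback on tori that is static [10] or has one memory state per node [11]. Each concerns a restricted family of gains. A lower bound for all gains on a general graph does not appear to be available.

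The natural improvement of [1] would be a choice of gains whose error is comparable to that caused by communication delay alone. This manuscript shows that, for reversible weights, no such choice exists in general. Theorem 1 gives the order of the optimal error for plants of unit spectral radius, under the provisos in the abstract. Theorem 2 deduces that averaging at least squares the cost of distance, and constant gains of the form used in [1] attain this bound on rings. Theorem 3 gives the sharp exponent for unstable plants. The proofs borrow three classical ideas: Chebyshev polynomials of a reversible chain [12], Poisson–Jensen constraints on feedback [13], and trace inequalities [14].

***Mathematical Notations***:

- $\mathbf 1$ is the all-ones vector, and $\mathbf 1_F$ is the indicator of a set $F$.
- $\rho(\cdot)$ is the spectral radius, and $\delta(\cdot)$ is the Kronecker delta.
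- $Z$ is the square matrix with ones on the superdiagonal and zeros elsewhere.
- $T_r$ is the Chebyshev polynomial, $T_r(\cos\theta)=\cos r\theta$.
- $X\lesssim Y$ means $X\le cY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The constant may depend on the plant, the sensor models, and the parameter $\kappa$ below. It never depends otherwise on the graph, the weights, the sensor positions, or the filter.

## II. Preliminaries & Background

### A. Network Model

The agents are the $N$ nodes of a connected undirected graph. The nonempty set $\mathcal S$ contains the sensing nodes, and $d_l$ is the hop distance from node $l$ to $\mathcal S$. The weight $c_{l,i}\ge0$ vanishes unless $i=l$ or $i$ is adjacent to $l$.

**Assumption 1.** The matrix $C=[c_{l,i}]$ is right-stochastic, primitive, and reversible. That is, $\pi_lc_{l,i}=\pi_ic_{i,l}$ for a positive probability vector $\pi$.

Reversibility is the only addition to the requirements of [1]. It holds for symmetric weights, where $\pi_l=1/N$, for uniform averaging over neighbourhoods, and for all primitive weights on a tree.

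Vectors indexed by nodes carry the inner product $\langle f,h\rangle=\sum_l\pi_l\bar f_lh_l$ and its norm. Then $\|\mathbf 1\|=1$, and $C$ is self-adjoint with spectrum in $[-1,1]$. Put $L=I-C$, and let $\Pi$ be the orthogonal projection onto $\{Cu: u\text{ is supported on }\mathcal S\}$. Then $\Pi f=0$ exactly when $Cf$ vanishes on $\mathcal S$. Hence, for a polynomial $p$,

$$
\Pi\,p(C)\mathbf 1_F=0\quad\text{if } d_l>1+\deg p\text{ for all }l\in F. \tag{1}
$$

### B. Distributed Filtering Paradigm

The state and the observations obey

$$
x_{n+1}=Ax_n+v_n,\qquad y_{l,n}=H_lx_n+w_{l,n}\quad(l\in\mathcal S), \tag{2}
$$

with $x_0=0$. The sensor models are taken from a fixed finite list.

**Assumption 2.** The noises are independent, stationary, white, zero-mean, and Gaussian, and $v_n$ has covariance $\Sigma_v$. The pair $\{A,\Sigma_v^{1/2}\}$ is stabilizable, and $\{A,\operatorname{col}(H_l)\}$ is detectable.

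Relaying provides a benchmark. Let a single sensor run a stable observer, and let every other node predict from the estimate of its parent in a shortest-path tree. The mean-square error at node $l$ is then $\lesssim\sum_{t\le d_l}\|A^t\|^2$. If $\rho(A)=1$ and the largest Jordan block on the unit circle has size $k$, this is of order $(1+d_l)^{2k-1}$. If $\rho(A)=a>1$, it grows with $d_l$ at the exponential rate $2\log a$.

## III. Distributed Filtering Framework

### A. Distributed Filtering Operations

The filters considered start from zero estimates and perform

$$
\phi_{l,n+1}=A\hat x_{l,n}+u_{l,n+1},\qquad \hat x_{l,n+1}=\sum_i c_{l,i}\phi_{i,n+1}. \tag{3}
$$

The correction $u_{l,n}$ is zero for $l\notin\mathcal S$. For $l\in\mathcal S$, it is any square-integrable function of all observations made in the network up to time $n$. With $\epsilon_{l,n}=x_n-\hat x_{l,n}$, accuracy is measured by

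$$
J=\limsup_{n\to\infty}\sum_l\pi_l\,\mathsf E\|\epsilon_{l,n}\|^2 .
$$

*Remark 1.* The filter of [1] is the case in which $u_{l,n}$ is a gain times the local innovation. Filters that also share observations between neighbours, as in [3], are covered by enlarging $\mathcal S$ by one hop. Letting the sensors pool their observations only strengthens the lower bounds, and makes no difference when there is one sensor.

*Remark 2.* Theorem 1 of [1] is not used here, since it fails for some unstable plants. Take $A=2$ on a three-node path with link weights $1/3$ and one sensor in the middle. Any difference between the two end estimates is multiplied by $4/3$ at each step, whatever the gains.

### B. Accuracy Analysis

The errors satisfy

$$
\epsilon_{l,n+1}=\sum_ic_{l,i}\left(A\epsilon_{i,n}-u_{i,n+1}\right)+v_n. \tag{4}
$$

They are first reduced to a deterministic problem. Let $\omega$ be an eigenvalue of modulus $a\ge1$ that has a Jordan block of size at least $k$. There is a complex matrix $U$ with $k$ independent rows such that $UA=\omega(I-Z)^{-1}U$. Its last row is a left eigenvector of $A$.

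By stabilizability, some unit-variance real linear functional $\xi_n$ of $v_n$ makes the last entry of $b=\mathsf E\{\xi_nUv_n\}$ nonzero. Multiplying $U$ by an invertible polynomial in $Z$ makes $(I-Z)b$ the last unit vector.

Fix $n$, and let $e^j_t$ collect over all nodes the $j$th entry of $(a/\omega)^t\,\mathsf E\{\xi_nU\epsilon_{l,n+1+t}\}$. Since $\xi_n$ is independent of the errors at time $n$, (4) gives

$$
e^j_t=aCe^j_{t-1}+e^{j+1}_t-m^j_t,\qquad m^j_t\in\operatorname{range}\Pi, \tag{5}
$$

for $1\le j\le k$ and $t\ge0$, where $e^j_{-1}=0$ and $e^{k+1}_t=\delta(t)\mathbf 1$. Define

$$
D(a,k)=\inf\sum_{t\ge0}\sum_{j=1}^k\left(\|e^j_t\|^2+\|m^j_t\|^2\right)
$$

over all solutions of (5), and let $D_\tau$ be the same infimum with the sum restricted to $t\le\tau$. The constraints are closed, so a diagonal subsequence argument gives $D_\tau\uparrow D(a,k)$.

By (5), the terms in $m$ are controlled by those in $e$. Every solution therefore satisfies $1+\sum_{t\le\tau}\sum_j\|e_t^j\|^2\gtrsim D_\tau$. The variables $\xi_n$ are orthonormal, so Bessel's inequality applies to the error at each time. Summing it over the first $n_0$ instants collects $n_0-\tau$ of these truncated sums. Dividing by $n_0$, and letting $n_0$ and then $\tau$ tend to infinity, gives

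$$
1+J\gtrsim D(a,k)\quad\text{for every filter (3).} \tag{6}
$$

For plants of unit spectral radius, the relevant network quantity is

$$
\Gamma=\big\langle\mathbf 1,B^{-1+\frac1{2k}}\mathbf 1\big\rangle,\qquad B=L^{2k}+\sum_{i=0}^{k-1}L^i\,\Pi\,L^i. \tag{7}
$$

The operator $B$ is positive definite, because $\mathbf 1$ spans $\ker L$ and $\Pi\mathbf 1\ne0$. Also $\|B\|\lesssim1$, so $\Gamma\gtrsim1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\rho(A)=1$. Let $k$ be the size of the largest Jordan block of $A$ on the unit circle, and fix $\kappa\in(0,1)$.*

1. *Every filter (3) satisfies $1+J\gtrsim\Gamma$.*
2. *If the eigenvalues of $C$ are at least $-1+\kappa$, some filter (3) with linear time-invariant corrections satisfies $J\lesssim\Gamma$.*
3. *If they are at least $\kappa$ and $\{A,H_l\}$ is detectable for each $l\in\mathcal S$, this is possible with each sensor using only its own observations.*

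*Proof of Theorem 1.* The proof has four steps.

*Step 1: Duality.* On square-summable sequences indexed by $t\ge0$, let $\sigma$ be the shift $(\sigma f)_t=f_{t+1}$. Put

$$
\partial=I-\sigma,\qquad P=I-\sigma C=\partial+\sigma L .
$$

The equations (5) with $a=1$ say exactly that

$$
\langle f^k_0,\mathbf 1\rangle=\sum_{j=1}^k\left(\langle Pf^j-f^{j-1},e^j\rangle+\langle\Pi f^j,m^j\rangle\right)
$$

for all finitely supported $f^1,\dots,f^k$, where $f^0=0$. By the Riesz representation theorem,

$$
D(1,k)=\sup\frac{|\langle f_0^k,\mathbf 1\rangle|^2}{\sum_j\left(\|Pf^j-f^{j-1}\|^2+\|\Pi f^j\|^2\right)} .
$$

For $f^j=P^{k-j}f$, the denominator equals

$$
Q(f)=\|P^kf\|^2+\sum_{i<k}\|\Pi P^if\|^2 .
$$

In general, $P^if^k-f^{k-i}$ is a sum of powers of $P$ applied to the residuals $Pf^j-f^{j-1}$. As $\|P\|\le2$, the denominator is always $\gtrsim Q(f^k)$. Hence

$$
D(1,k)\asymp\sup_f\,|\langle f_0,\mathbf 1\rangle|^2/Q(f). \tag{8}
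$$

*Step 2: $D(1,k)\gtrsim\Gamma$.* Take

$$
\hat f(\theta)=\left(|1-e^{\mathrm i\theta}|^{2k}I+B\right)^{-1}\mathbf 1,\qquad f_t=\frac1{2\pi}\int_{-\pi}^{\pi}\hat f(\theta)e^{\mathrm it\theta}\,d\theta .
$$

This sequence decays exponentially, so its restriction to $t\ge0$ may be used in (8). Extending the sums in $Q$ to all integers $t$ can only increase them. The symbol of $P$ is $(1-e^{\mathrm i\theta})I+e^{\mathrm i\theta}L$. Diagonalizing $L$ in the first term of $Q$, and expanding the powers of $P$ in the others, gives

$$
Q(f)\lesssim\frac1{2\pi}\int_{-\pi}^{\pi}\left\langle\hat f,\left(|1-e^{\mathrm i\theta}|^{2k}I+B\right)\hat f\right\rangle d\theta=\langle f_0,\mathbf 1\rangle .
$$

For $0<\beta\le\|B\|$, one has $\int(|1-e^{\mathrm i\theta}|^{2k}+\beta)^{-1}d\theta\asymp\beta^{-1+1/(2k)}$. Thus $\langle f_0,\mathbf 1\rangle\asymp\Gamma$. Together with (6) and (8), this proves part 1.

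*Step 3: $D(1,k)\lesssim\Gamma$ under the hypothesis of part 2.* Each eigenvalue $\lambda$ of $C$ satisfies

$$
1-\lambda\le(2/\kappa)(1-|\lambda|). \tag{9}
$$

Since $\|\sigma\|\le1$, it follows that $\|Lf\|\lesssim\|Pf\|$, and then that $\|\partial f\|\lesssim\|Pf\|$. These operators commute, so $\|L^kf\|+\|\partial^kf\|\lesssim\|P^kf\|$. Moreover, $\sigma^iL^i=(P-\partial)^i$, and $\Pi$ commutes with $\sigma$. For every $\tau\ge k$, the sequence $h=\sigma^\tau f$ therefore satisfies

$$
\langle h,Bh\rangle+\|\partial^kh\|^2\lesssim Q(f). \tag{10}
$$

Next, every scalar sequence $s$ and integer $R\ge1$ satisfy

$$
|s_0|^2\lesssim R^{-1}\|s\|^2+R^{2k-1}\|\partial^ks\|^2. \tag{11}
$$

To see this, evaluate $(I-\sigma^r)^ks=(I+\sigma+\dots+\sigma^{r-1})^k\partial^ks$ at time zero. The left side is $s_0$ plus a fixed combination of $s_r,s_{2r},\dots,s_{kr}$. The coefficients on the right are nonnegative, are at most $r^{k-1}$, and sum to $r^k$. So the squared modulus of the right side is at most $r^{2k-1}\|\partial^ks\|^2$. Averaging over $1\le r\le R$ gives (11).

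Apply (11) to the component of $h$ along each eigenvector of $B$, taking $R=\lceil\beta^{-1/(2k)}\rceil$ for the eigenvalue $\beta$. By (10),

$$
\big\langle f_\tau,B^{1-\frac1{2k}}f_\tau\big\rangle\lesssim Q(f).
$$

Put $s_t=\langle f_t,\mathbf 1\rangle$. The Cauchy–Schwarz inequality now gives $|s_\tau|^2\lesssim\Gamma Q(f)$ for $\tau\ge k$. Also $\|\partial^ks\|^2\le\|P^kf\|^2\le Q(f)$, because $C\mathbf 1=\mathbf 1$. The number $s_0$ is a fixed combination of $s_k,\dots,s_{2k-1}$ and the first $k$ entries of $\partial^ks$. Hence $|s_0|^2\lesssim\Gamma Q(f)$, as required.

*Step 4: Construction of the filter.* Work in complex Jordan coordinates, one block at a time. Taking real parts at the end cannot increase the error. Stable blocks need no correction. Dropping the first equations in (5) shows that $D(1,k')\le D(1,k)$ for $k'\le k$, so it suffices to treat a block of size $k$ with $|\omega|=1$.

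Let $x^1,\dots,x^k$ be the entries of $\omega^{-n}Ux_n$, and let $\nabla$ be the backward difference. Then $\nabla x^j-x^{j+1}$ is white noise, with $x^{k+1}=0$. Consequently, $\nabla^{j-1}x^1-x^j$ and $\zeta=\nabla^kx^1$ are finite moving averages of white noise. It is therefore enough to track the signals $\nabla^{j-1}x^1$.

The errors relative to these signals obey (5), with $\zeta_n\mathbf 1$ in place of $\delta(n)\mathbf 1$. The role of $m$ is played by $C$ applied to the corrections, after these are multiplied by the invertible matrix $I-Z$. Take a solution $(e,m)$ of (5) with cost $\lesssim\Gamma$, and write $m_t=C\tilde u_t$ with $\tilde u_t$ supported on $\mathcal S$. The corrections $\sum_t\tilde u_t\zeta_{n-t}$ would produce the errors $\sum_te_t\zeta_{n-t}$, whose mean square is $\lesssim\Gamma$.

Sensor $l$ does not know $\zeta$. However, a stable observer supplies it with $x^1+\eta_l$, where $\eta_l$ is a stable filtering of white noise. Let it use $\nabla^k(x^1+\eta_l)$ in place of $\zeta$, and put $\nu_{l,n}=\sum_t\tilde u_{l,t}\eta_{l,n-t}$. The additional error is obtained from $C\nu$ through the transfer functions

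$$
(1-z)^k(I-zC)^{-i},\qquad 1\le i\le k,
$$

which are $\lesssim1$ on the unit disc by (9).

In part 2, all sensors use one observer. Then $C\nu_n=\sum_tm_t\eta_{n-t}$ has mean square $\lesssim\|m\|^2\lesssim\Gamma$. In part 3, each sensor uses its own observer, and $\mathsf E\|C\nu_n\|^2\lesssim\|\tilde u\|^2\le\kappa^{-2}\|m\|^2\lesssim\Gamma$. ∎

The next result turns (7) into bounds that can be read off the graph.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\rho(A)=1$, and let $k$ be as in Theorem 1. Every filter (3) satisfies*

$$
1+J\;\gtrsim\;\Gamma\;\gtrsim\;\sum_l\pi_l(1+d_l)^{4k-2}+\pi\{l:d_l\le1\}^{-1+\frac1{2k}} .
$$

*Proof of Theorem 2.* Vectors in the range of $\Pi$ are supported on $\{d_l\le1\}$. So $\langle\mathbf 1,B\mathbf 1\rangle=\|\Pi\mathbf 1\|^2\le\pi\{d_l\le1\}$, and Jensen's inequality gives the second term.

For the first term, put $\psi(s)=\langle\mathbf 1,(I+s^{2k}B)^{-1}\mathbf 1\rangle$. Diagonalizing $B$ and applying the Cauchy–Schwarz inequality give, respectively,

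$$
\Gamma\asymp\int_0^\infty s^{2k-2}\psi(s)\,ds,\qquad \psi(s)\ge\frac{|\langle\mathbf 1,f\rangle|^2}{\|f\|^2+s^{2k}\langle f,Bf\rangle}\quad(f\neq0).
$$

For an integer $r\ge1$, take

$$
p(x)=\frac{1-T_r(x)}{r^2(1-x)},\qquad F=\{l:d_l>kr\},\qquad f=p(C)^k\mathbf 1_F .
$$

The polynomial $p$ has degree $r-1$ and $p(1)=1$. On $[-1,1]$, it satisfies $0\le p\le1$ and $(1-x)p(x)\le2/r^2$. By (1), $\Pi L^if=0$ for all $i<k$. Therefore

$$
\langle\mathbf 1,f\rangle=\pi(F),\qquad\|f\|^2\le\pi(F),\qquad\langle f,Bf\rangle\le4^kr^{-4k}\pi(F).
$$

It follows that $\psi(s)\ge\pi(F)/(1+4^k)$ for $s\le r^2$. Integrating over $[(r-1)^2,r^2]$ and summing gives

$$
\Gamma\gtrsim\sum_{r\ge1}r^{4k-3}\,\pi\{d_l>kr\}.
$$

Together with $\Gamma\gtrsim1$, this yields the first term. ∎

For unstable plants, let $a>1$ and define on $[-\pi,\pi]$

$$
d\mu=\frac{a^2-1}{|a-e^{\mathrm i\theta}|^2}\,\frac{d\theta}{2\pi},\qquad g(\theta)=\operatorname{arccosh}\frac{|a-e^{\mathrm i\theta}|+|a+e^{\mathrm i\theta}|}{2a},
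$$

$$
\Lambda(a)=2\log a+2\int g\,d\mu. \tag{12}
$$

Here $\mu$ is the Poisson measure of the unit circle at the point $1/a$. The first term of (12) is the relay exponent, and the second is strictly positive.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\rho(A)=a>1$.*

1. *Every filter (3) satisfies $1+J\gtrsim\pi\{l:d_l>r\}\,e^{r\Lambda(a)}$ for all integers $r\ge1$.*
2. *Consider the path $0,1,\dots,r$ with one sensor at node $0$, weight $1/2$ on each link, and self-weight $1/2$ at both ends. Then $r^{-1}\log\inf J\to\Lambda(a)$ as $r\to\infty$. If the eigenvalues of modulus $a$ are semisimple, then $1+\inf J\asymp e^{r\Lambda(a)}/r$, so part 1 is sharp up to a constant factor.*
3. *As $a\downarrow1$, $\Lambda(a)\sim\frac8\pi\log(1+\sqrt2)\sqrt{a-1}$.*

*Proof of Theorem 3.* For $z=e^{\mathrm i\theta}$, write $1/(az)=(y+1/y)/2$ with $|y|\ge1$. Then $|y|=e^{g(\theta)}$ and $\sinh g(\theta)\ge|\sin\theta|/a$. In particular, $\log(1-e^{-2g})$ is $\mu$-integrable.

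*Part 1.* Let $F=\{d_l>r\}$ be nonempty. By (6), it suffices to bound the cost of a square-summable solution of (5) with $k=1$. Its transform $\hat e(z)=\sum_te_tz^t$ satisfies

$$
(I-azC)\hat e(z)-\mathbf 1\in\operatorname{range}\Pi\qquad(|z|<1). \tag{13}
$$

Define the polynomial $\chi(z)=(az)^rT_r(1/(az))$ and the function

$$
h(z)=1-(1-az)\,\frac{\langle T_r(C)\mathbf 1_F,\hat e(z)\rangle}{\pi(F)} .
$$

Both equal $1$ at $z=1/a$. Since $\|T_r(C)\|\le1$, the function $h$ belongs to the Hardy space $H^2$, and

$$
\int|h|^2d\mu\lesssim1+\|e\|^2/\pi(F). \tag{14}
$$

The zeros of $\chi$ are real and simple. If $z_0$ is one of them in the open unit disc, then $T_r(x)=(1-az_0x)p(x)$ with $\deg p=r-1$. By (1) and (13),

$$
\langle T_r(C)\mathbf 1_F,\hat e(z_0)\rangle=\langle p(C)\mathbf 1_F,\mathbf 1\rangle=\frac{\pi(F)}{1-az_0}.
$$

Thus $h(z_0)=0$. Let $W$ be the Blaschke product of these zeros. Then $h/W\in H^2$, and $\chi/W$ is a polynomial without zeros in the open disc. The Poisson–Jensen inequality, which is an equality for the latter function, gives

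$$
\int\log|h|\,d\mu\ge-\log|W(1/a)|=\int\log|\chi|\,d\mu .
$$

On the unit circle,

$$
|\chi|=\tfrac12a^r|y^r+y^{-r}|\ge\tfrac12a^re^{rg}(1-e^{-2g}).
$$

Jensen's inequality therefore gives $\int|h|^2d\mu\gtrsim e^{r\Lambda(a)}$. Part 1 follows from (14).

*Part 2.* The lower bounds follow from part 1, since $\pi\{d_l>r-1\}=1/(r+1)$. For the upper bounds, define

$$
V_0=1,\qquad V_1(x)=2x-1,\qquad V_{i+1}(x)=2xV_i(x)-V_{i-1}(x),
$$

and let $q(x)$ have the entries $q_l(x)=V_{r-l}(x)$. Then $q(1)=\mathbf 1$, and $(C-xI)q(x)$ is supported on node $0$.

At $x=1/(az)$ with $|z|=1$, one has $V_i=(y^{i+1}+y^{-i})/(y+1)$ and $|y+1|^2\ge2(1-1/a)$. The vector polynomial $\tilde q(z)=(az)^rq(1/(az))$ therefore satisfies

$$
0<\|\tilde q(z)\|^2\lesssim\frac{a^{2r}e^{2rg}}{r\,(1-e^{-2g})}\qquad(|z|=1).
$$

By the Fejér–Riesz theorem, there is a polynomial $o$ without zeros in the closed disc such that $|o|=\|\tilde q\|$ on the circle. Then

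$$
|o(1/a)|^2=\exp\int\log\|\tilde q\|^2d\mu\lesssim e^{r\Lambda(a)}/r .
$$

The function

$$
\hat e(z)=\frac{1}{1-az}\,C\left(\mathbf 1-\frac{o(1/a)}{o(z)}\,\tilde q(z)\right)
$$

is analytic on the closed disc, because the bracket vanishes at $1/a$. It satisfies (13), and $\|e\|^2\lesssim1+|o(1/a)|^2\lesssim e^{r\Lambda(a)}/r$. Write the corresponding input as $m_t=C\tilde u_t$, with $\tilde u_t$ supported on node $0$.

Let the sensor run a stable observer $\bar x_n=A\bar x_{n-1}+\nu_n$ and apply $u_{0,n}=\sum_t\tilde u_{0,t}(A/a)^t\nu_{n-t}$. Then

$$
\bar x_n-\hat x_{l,n}=\sum_te_{l,t}(A/a)^t\nu_{n-t},
$$

where $\nu$ is a stable filtering of white noise. In the semisimple case, $(A/a)^t$ is bounded, so $J\lesssim e^{r\Lambda(a)}/r$. In general, carry out the construction with any $a'>a$ in place of $a$, and use the continuity of $\Lambda$.

*Part 3.* Put $a=1+\varepsilon$ and $\theta=\varepsilon s$. Then $g/\sqrt\varepsilon\to(\sqrt{1+s^2}-1)^{1/2}$, and this ratio is at most an absolute constant times $(1+|s|)^{1/2}$. The density of $\mu$ in the variable $s$ tends to $1/(\pi(1+s^2))$ and is at most an absolute constant times this limit. By dominated convergence and the substitution $s=\sinh t$,

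$$
\frac{\Lambda(a)}{\sqrt\varepsilon}\to\frac{4\sqrt2}{\pi}\int_0^\infty\frac{\sinh(t/2)}{\cosh t}\,dt=\frac8\pi\log(1+\sqrt2).\qquad∎
$$

*Remark 3.* Weights tailored to a known sensor position can make $\pi$ small at distant nodes, which weakens the bounds. This cannot be done for all positions at once. If two nodes are $\Delta$ hops apart, placing a single sensor at one of them gives $\pi\{d_l\ge\Delta/2\}\ge1/2$.

*Remark 4.* The filters constructed in Theorems 1 and 3 are feedforward designs started from matched initial estimates. They show that the bounds on $J$ are sharp, and no claim is made about their response to mismatched initial estimates. The first example below is internally stable.

## IV. Analytical Examples

**Constant gains on a ring.** Let $A=I+Z$ have size $k$, and let node $0$ alone observe the first coordinate, with observation matrix $H$. Up to scaling, the case $k=2$ is the vertical axis of the target tracked in [1]. Use self-weights $1/2$ and link weights $1/4$ on a ring. Theorem 2 gives $1+J\gtrsim N^{4k-2}$, and a constant gain attains this order.

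Take $G=NA^{-1}b$, where $b_j=\binom kj\gamma^j$ and $0<\gamma\le N^{-2}$. Since $HG=N(1-(1-\gamma)^k)>0$, this gain has the form $MH^{\mathsf T}R^{-1}$ with $M>0$ used in [1]. Let $p_{l,n}$ be the prediction errors, $\bar p_n$ their average, and $\iota_n$ the sensor's innovation. With $h_n=H(p_{0,n}-\bar p_n)+w_{0,n}$,

$$
\bar p_{n+1}=(A-bH)\bar p_n-bh_n+v_n,\qquad\iota_n=H\bar p_n+h_n,
$$

$$
p_{l,n}-\bar p_n=-\sum_{t\ge1}\left(N[C^t]_{l,0}-1\right)A^{t-1}b\,\iota_{n-t}.
$$

Here $|N[C^t]_{l,0}-1|\le2\sum_{j\ge1}e^{-\pi^2j^2t/N^2}$ and $\|A^{t-1}b\|\lesssim\gamma(1+\gamma t)^{k-1}$. So the stable subsystem from $\iota$ to the deviations has gain $\lesssim\gamma N^2$.

With $s=z-1$, the characteristic polynomial of $A-bH$ is $(s+\gamma)^k$. The transfer function from $h$ to the $i$th entry of $\bar p$ is $-\sum_{j\ge i}b_js^{k-j+i-1}/(s+\gamma)^k$, which is $\lesssim1$ on the unit circle. The one from $v$ to $\bar p$ has squared $H^2$ norm $\lesssim\int|s+\gamma|^{-2k}d\theta\lesssim\gamma^{1-2k}$. Take $\gamma=c/N^2$ with $c$ small. The small-gain theorem then gives internal stability and $J\lesssim N^{4k-2}$.

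**A ring without reversibility.** For the same plant, let $c_{l,l}=c_{l,l-1}=1/2$, so that $\pi$ is still uniform. Let the sensor reset $\phi_{0,n}$ to the output $\bar x_n$ of a stable observer. Each estimate is then an average of the predictions $A^\tau\bar x_{n-\tau}$, where $\tau$ is dominated by a sum of $N$ geometric variables of mean $2$. By convexity, $J\lesssim N^{2k-1}$. Thus Theorem 2 fails without reversibility.

**Expanders.** Let $C$ be symmetric, let the degrees be at most a fixed constant, and let all eigenvalues other than $1$ lie in $[-1+\kappa,1-\kappa]$. Write $f=\alpha\mathbf 1+f^\perp$ with $f^\perp\perp\mathbf 1$. Then

$$
\|f^\perp\|^2\lesssim\langle f,Bf\rangle,\qquad|\alpha|\,\|\Pi\mathbf 1\|\le\|\Pi f\|+\|f^\perp\|.
$$

Testing against $C\mathbf 1_{\mathcal S}$ gives $\|\Pi\mathbf 1\|^2\ge|\mathcal S|/N$, so $B\gtrsim(|\mathcal S|/N)I$. For $\rho(A)=1$ and every placement of the sensors, Theorems 1 and 2 now give

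$$
1+\inf J\asymp(N/|\mathcal S|)^{1-\frac1{2k}} .
$$

With one sensor this is a power of $N$, whereas relaying costs only $O(\log^{2k-1}N)$.

**The Riccati iterates of [1].** On the path of Theorem 3, take the scalar plant $A=a>1$, with $H=1$, unit noise variances, and $M_{l,0}=1$. The recursion of [1] becomes

$$
S_{l,n+1}=\Phi(M_{l,n}^{-1})+\delta(l),\qquad M_{l,n+1}^{-1}=\sum_ic_{l,i}S_{i,n+1},\qquad\Phi(x)=\frac{x}{a^2+x}.
$$

Fix $\alpha>a^2$ and put $X=(1-a^2/\alpha)\,q(\alpha)/V_r(\alpha)$, whose entries lie in $(0,1)$. For $l\ne0$, one has $(CX)_l=\alpha X_l\le\alpha-a^2$, and hence $\Phi((CX)_l)\ge X_l$. Since $\Phi$ is increasing, induction gives $M_{l,n}^{-1}\ge(CX)_l$. Consequently,

$$
\sup_{l,n}M_{l,n}=O\!\left(e^{r\operatorname{arccosh}\alpha}\right).
$$

As $a\downarrow1$, $\operatorname{arccosh}a^2\sim2\sqrt{a-1}$, while the constant in Theorem 3 is $2.244\ldots$. So for $a$ near $1$, one can choose $\alpha$ with $\operatorname{arccosh}\alpha<\Lambda(a)$. Every filter (3) with these weights then has an error exponentially larger in $r$ than all the iterates $M_{l,n}$.

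By contrast, the filter of [6] combines estimates with the weights $M_{l,n}c_{l,i}S_{i,n}$, and its error variance is at most $M_{l,n}$ by the consistency of covariance intersection. On this network it is exponentially more accurate than (3) with any corrections.

## V. Conclusion

The accuracy of distributed filters with fixed reversible weights has been bounded over all causal corrections. For plants of unit spectral radius, averaging at least squares the cost of distance, and (7) gives the order of the optimal error under the conditions of Theorem 1. For unstable plants, the best exponent in the distance is $\Lambda(a)$, and its ratio to the relay exponent is unbounded as $a\downarrow1$. Further improvement requires changing the combination step or the operations of the non-sensing nodes.

## References

[1] S. P. Talebi, S. Werner, V. Gupta, and Y.-F. Huang, "On stability and convergence of distributed filters," arXiv:2102.11250, 2021.

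[2] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," *Proc. IEEE Conf. Decision and Control*, 2007.

[3] F. S. Cattivelli and A. H. Sayed, "Diffusion strategies for distributed Kalman filtering and smoothing," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] U. A. Khan and A. Jadbabaie, "Networked estimation under information constraints," arXiv:1111.4580, 2011.

[5] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[7] J. Qian, P. Duan, Z. Duan, and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247, 2022.

[8] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," arXiv:1206.3728, 2012.

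[9] M. Pirani, E. Moradi Shahrivar, B. Fidan, and S. Sundaram, "Robustness of leader-follower networked dynamical systems," arXiv:1604.08651, 2016.

[10] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011, 2011.

[11] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[12] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, vol. 109, 1985.

[13] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[14] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, vol. I. Springer, 1972.
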